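# Carbon Emission Flow without Proportional Sharing: A Classification of Tracing Rules That Are Invariant to Virtual Buses

Claude

*Autonomous unpublished manuscript*

**Abstract**—Carbon emission flow (CEF) assigns emissions to consumers by assuming that power mixes proportionally at every bus. Xie and Chen observed that its result changes when a virtual bus is added, and that it ignores the conditions under which energy storage (ES) discharges. This paper determines which local rules can replace it in the lossless DC model, without assuming a mixing law. First, five axioms on nodal emission prices are shown to force the existence of a carbon flow. Second, the additive rules that are invariant to virtual buses are classified. They form a one-parameter family, called exponential sharing, with CEF and the system average as its two excluded limits. Every member prices a discharging ES from the current network state. Third, no rule satisfying the axioms, linear or not, is invariant to Kron reduction. Exponential sharing is invariant up to an error that is quadratic in the angle differences and independent of the network size. This order is optimal among additive rules, whereas the worst-case error of CEF does not tend to zero.

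**Index Terms**—carbon emission allocation, power flow tracing, virtual bus, Kron reduction, energy storage

## Nomenclature

| Symbol | Meaning |
|---|---|
| $p_i$, $P$ | Generation at bus $i$, total generation |
| $e_i$ | Emission factor of the generation at bus $i$ |
| $D_i$ | Net demand of the load and ES at bus $i$ |
| $\theta_i$, $\delta_{ij}$ | Voltage angle, angle difference $\theta_i-\theta_j$ |
| $x_{ij}$, $f_{ij}$ | Reactance and power flow of a line from $i$ to $j$ |
| $\psi_i$, $r_{ij}$ | Emission price, carbon flow |
| $\Psi^\omega$ | Exponential sharing with mixing angle $\omega$ |

## I. Introduction

A consumer's carbon account depends on which power plants are deemed to supply it. Circuit laws fix the flow on each line but do not label its origin, so a convention is needed. When the account carries a price, the convention should depend on the physical system rather than on how an engineer has drawn it.

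The standard convention is proportional sharing, introduced by Bialek [2] and by Kirschen, Allan, and Strbac [3]. It underlies the CEF method [4] and real-time carbon accounting in Europe [5]. Its attraction is locality: a bus can verify its own intensity from its meters and the intensities published by its neighbors. The principle has been supported by a Shapley value argument in a stylized game [6], and the solvability of its equations is well understood [7]. Competing schemes have been compared numerically [8].

Xie and Chen [1] raised two objections to CEF. First, drawing one bus as two buses joined by a very short line changes the allocation, and different consumers prefer different drawings. Second, the intensity assigned to an ES reflects only its charging history. They therefore replaced tracing by Aumann-Shapley prices, which require the market model to be solved at counterfactual demands.

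Other alternatives use a circuit decomposition of the whole network [9], marginal emissions [10], or a learned metric [11]. Recent work on ES keeps proportional sharing and manages the stored carbon inventory [12]. These approaches leave a basic question open: are the two defects inherent in local tracing, or only in proportional sharing? To our knowledge, the local rules that respect circuit equivalences have not been determined. This paper determines them. The contributions are as follows.

*1) Classification of Tracing Rules.* Starting from axioms on prices alone, we prove that exactly one family of additive rules is invariant to virtual buses (Theorems 1 and 2). The two objections in [1] turn out to have one cause, a mixing parameter equal to zero, and every positive value removes both.

*2) Limits of Model Independence.* No tracing rule is invariant to Kron reduction, even if nonlinear rules are allowed and the angle differences are arbitrarily small (Theorem 3). For additive rules, the best possible error is of second order in the angle differences, and the new family attains it (Theorem 4).

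The line formula that emerges is known in another field. It is the Scharfetter-Gummel flux [13], whose exactness for steady one-dimensional drift and diffusion is classical. What is new here is its necessity for emission allocation, together with the results on network reduction.

Section II defines tracing rules. Sections III and IV treat virtual buses and network reduction. Section V gives two examples, and Section VI concludes. The main proofs are in the appendices.

## II. Emission Allocation by Tracing

### A. Network Model

A *state* consists of a finite connected network, reactances $x_{ij}>0$, angles $\theta_i$, and generation $p_i\ge0$ with $P=\sum_ip_i>0$. The flows and net demands are

$$f_{ij}=\delta_{ij}/x_{ij},\qquad D_i=p_i-\sum_{j\sim i}f_{ij}.$$

The sum runs over the lines at bus $i$, with parallel lines counted separately.

A state is *ordinary* if all $D_i\ge0$. A discharging ES can make it non-ordinary. A state is *generic* if no line has zero flow. A bus is *passive* if $p_i=D_i=0$.

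Every bus with $p_i>0$ has an emission factor $e_i\in\mathbb R$. The *record* of bus $i$ consists of $p_i$ and the pairs $(x_{ij},f_{ij})$ of its lines.

### B. Tracing Rules

A *tracing rule* assigns nodal prices $\psi_i$, measured in emission per unit of energy, to every ordinary state and every vector of factors. It satisfies five axioms.

- **A1 (Cost-sharing).** $\sum_iD_i\psi_i=\sum_ip_ie_i$.
- **A2 (Range).** The prices are continuous in the factors and lie between the smallest and the largest factor.
- **A3 (Locality).** The price of a bus is determined by its record, its own factor, and the prices at the other ends of its lines. The same function applies to all buses and states.
- **A4 (Resolution).** If two generating buses are joined by one line and form the whole network, the map $(e_1,e_2)\mapsto(\psi_1,\psi_2)$ is a bijection of $\mathbb R^2$.
- **A5 (Scale invariance).** The prices are unchanged when all powers are multiplied, and all reactances divided, by the same positive number.

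A5 is a change of the per-unit power base. A rule is *additive* if its prices are additive in the factors, so that plants can be traced one at a time. For such rules, A4 only says that $e_1\ne e_2$ implies $\psi_1\ne\psi_2$. It excludes the system average.

CEF is an additive tracing rule, once a bus with no throughput is given the mean price of its neighbors weighted by $1/x_{ij}$. Aumann-Shapley prices use more information than the state and lie outside this class.

### C. Existence of a Carbon Flow

The axioms do not mention carbon on lines. Nevertheless, they force a conservation law.

**Theorem 1.** *For every tracing rule there is a function $G(\delta,u,v)$, continuous in $(u,v)$, such that in every ordinary state*

$$p_ie_i=D_i\psi_i+\sum_{j\sim i}r_{ij},\qquad r_{ij}=\frac{G(\delta_{ij},\psi_i,\psi_j)}{x_{ij}}.\tag{1}$$

*It satisfies*

$$G(\delta,u,v)=-G(-\delta,v,u),\qquad G(\delta,u,u)=\delta u,\tag{2}$$

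$$G(\delta,u,v)\ge\max\{\delta u,\delta v\}\quad\text{if }u>v.\tag{3}$$

The proof is in Appendix A. An additive rule is linear by continuity, and the function $G$ constructed there is then linear in $(u,v)$. By (2) and (3),

$$G(\delta,u,v)=\delta u+K(\delta)(u-v),\qquad K\ge0,\qquad K(-\delta)=K(\delta)+\delta.$$

Equation (1) becomes

$$p_i(\psi_i-e_i)+\sum_{j\sim i}\frac{K(\delta_{ij})}{x_{ij}}(\psi_i-\psi_j)=0.\tag{4}$$

CEF corresponds to $K(\delta)=\max\{-\delta,0\}$.

## III. Invariance to Virtual Buses

A virtual bus can be added inside a line or by splitting a bus.

A rule is *insertion invariant* if the prices at the existing buses are unchanged when a passive bus divides a line into two segments with the same total reactance.

For splitting, consider a sequence of states on a fixed graph whose generation, flows, and reactances converge. Suppose exactly one reactance tends to zero and $P$ has a positive limit. Form the limit state by merging the ends of that line, adding their generation and emissions, and deleting any loops. A rule is *split invariant* if, for fixed factors, its prices always converge to those of the limit state.

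Split invariance formalizes the short-line objection in [1]. Demanding the merged price at every positive reactance would already contradict A4.

### A. Exponential Sharing

For a *mixing angle* $0<\omega<\infty$, let $\Psi^\omega$ be the solution of (4) with

$$K_\omega(\delta)=\frac{\delta}{\exp(\delta/\omega)-1},\qquad K_\omega(0)=\omega.\tag{5}$$

Thus, in addition to carrying its flow $f>0$, a line exchanges the amount $f/(\exp(\delta/\omega)-1)$ between its ends in both directions. The exchange is large on an electrically short line and exponentially small when $\delta\gg\omega$. As with CEF, the prices come from one sparse linear system.

**Proposition 1.** *Let $0<\omega<\infty$. In every state, ordinary or not, $\Psi^\omega$ is uniquely defined. It is additive, satisfies A1–A5, is continuous in the state, and is insertion and split invariant.*

The proof is in Appendix B. We also write $\Psi^0$ for CEF and $\Psi^\infty$ for the system average $\sum_ip_ie_i/P$.

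### B. Classification

**Theorem 2.** *Let $\psi$ be an additive tracing rule.*

*(a) There is $\omega\in[0,\infty]$, depending only on the rule, with the following property. Every generic ordinary state has a sequence of refinements, obtained by inserting passive buses in its lines, along which the prices at the original buses converge to $\Psi^\omega$.*

*(b) If the rule is insertion invariant, then $\omega<\infty$ and $\psi=\Psi^\omega$ on all generic ordinary states.*

*(c) The rule is both insertion and split invariant if and only if $\psi=\Psi^\omega$ on all ordinary states for some $0<\omega<\infty$.*

The proof is in Appendix C. Parts (a) and (b) need no regularity in the flows or reactances.

Part (a) makes the classification stable. In each generic ordinary state, the distance from the rule to $\Psi^\omega$ is at most the supremum of the changes that inserted buses can cause. A rule that is nearly insensitive to them is therefore close to a member of the family or to one of its two limits.

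*Remark:* Averaging over a larger neighborhood gives no further invariant rules. Suppose that, in place of A3, $\psi_i$ is a weighted average of the factors and other prices within $k$ lines of bus $i$, with weights determined by that neighborhood. Suppose also that both invariances hold.

Take two states that agree in the data listed in A3. On each line at $i$, insert $k+1$ passive buses at reactances $\eta,\dots,(k+1)\eta$ from the far end. The two neighborhoods are now identical and contain only $i$ and inserted buses. As $\eta\to0$, the invariances make each inserted price tend to the price at the far end. The two values of $\psi_i$ therefore agree, so A3 holds.

### C. Pricing of Energy Storage

As in [1], let an ES pay its nodal price when it charges and receive that price when it discharges. Consider a bus whose only source is a discharging ES.

For $\omega=0$, equation (4) at this bus reads $0=0$. CEF must then take an intensity from elsewhere, such as the charging history. For $\omega>0$, the equation sets the price to a weighted average of the current prices at the buses being fed. Within the family of Theorem 2(b), split invariance and the ability to price a discharging ES are therefore equivalent.

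The exact ES bid in [1, Proposition 2] contains the emission price that results from market clearing. Under exponential sharing, this circular condition always has a solution.

**Corollary 1.** *Let $Z$ be a nonempty compact convex set of dispatches on a fixed network, with $P>0$ throughout. Let $C$ be a continuous convex bid cost, $z_s$ the net output of ES $s$, and $\kappa\ge0$. For $0<\omega<\infty$, some $z^*\in Z$ minimizes $C(z)-\kappa\sum_s\Psi_s^\omega(z^*)z_s$ over $Z$.*

Indeed, $\Psi^\omega$ is continuous on $Z$. The set of minimizers is nonempty and convex, and has a closed graph as a function of $z^*$. Kakutani's fixed point theorem applies.

## IV. Invariance to Network Reduction

Network models are also simplified by eliminating passive buses of higher degree, as in the star-delta transformation.

Choose a set of passive buses. Each of its connected components, together with its incident lines and their ends, is a *cluster*. Kron reduction [14] replaces the Laplacian of each cluster, with weights $1/x_{ij}$, by its Schur complement on the retained buses. The result is a state with the same angles, generation, and demands at those buses. The *span* of the reduction is the largest difference between two angles in one cluster.

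If $\psi$ and $\psi'$ are the prices before and after reduction, put

$$d(\psi,\psi')=\frac1P\sum_iD_i|\psi_i-\psi_i'|.$$

Let $\mathrm{Err}(\Delta)$ be the supremum of $d$ over all ordinary states, all factors in $[0,1]$, and all reductions of span at most $\Delta$.

**Theorem 3.** *Every tracing rule, additive or not, has $\mathrm{Err}(\Delta)>0$ for every $\Delta>0$.*

The proof is in Appendix D. Since some dependence on the model is unavoidable, the next question is how small it can be.

**Theorem 4.**

*(a) For $0<\omega<\infty$ and $\Delta\le2\omega$, exponential sharing satisfies*

$$\mathrm{Err}(\Delta)\le\frac1{27}\left(\frac{\Delta}{\omega}\right)^2.$$

*(b) For every additive tracing rule there is $c>0$ such that $\mathrm{Err}(\Delta)\ge c\Delta^2$ for all sufficiently small $\Delta$.*

*(c) CEF has $\mathrm{Err}(\Delta)\ge1/14$ for every $\Delta>0$.*

The proof is in Appendix E. The bound in (a) does not depend on the number or size of the clusters, or on the angle differences between clusters.

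*Remark:* Each of A1–A4 is needed in Theorem 3. Let $L$ be the network Laplacian. The following rules are exactly invariant to reduction, and each fails only the axiom shown:

- the solution of $p_i(\psi_i-e_i)+(L\psi)_i=0$ fails A1;
- the solution of $D_i\psi_i+(L\psi)_i=p_ie_i$ fails A2;
- the rule at the end of Appendix E fails A3;
- the system average fails A4.

## V. Case Studies

### A. Splitting a Bus

We use the example of [1, Fig. 1]. Two buses have generation $(2,1)$, factors $(0.9,0.3)$, and demands $(1,2)$, so one unit flows from bus 1 to bus 2. The merged bus has price $0.7$. With $c=1/(\exp(\delta_{12}/\omega)-1)$, equation (4) gives

$$\psi_1=0.7+\frac{0.8}{4+3c},\qquad\psi_2=0.7-\frac{0.4}{4+3c}.$$

Table I shows that these prices approach $0.7$ as the line shortens, while the CEF prices do not move.

**TABLE I. Prices after splitting a bus**

| | CEF | $\delta_{12}/\omega=1$ | $\delta_{12}/\omega=0.1$ | $\delta_{12}/\omega=0.01$ |
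|---|---|---|---|---|
| $\psi_1$ | 0.900 | 0.839 | 0.725 | 0.703 |
| $\psi_2$ | 0.600 | 0.630 | 0.688 | 0.699 |

### B. Star-Delta Transformation

A passive center at angle zero is joined by lines of reactance $h$ to three buses at angles $(-3h,h,2h)$. Their generation is $(0,2,2)$ and their demands are $(3,1,0)$. Let $e_2=0$ and $e_3=1$.

Eliminating the center gives the flows $f_{21}=4/3$, $f_{31}=5/3$, and $f_{32}=1/3$. The span is $5h$. The CEF entries in Table II are exact and independent of $h$.

**TABLE II. Prices $(\psi_1,\psi_2)$ before and after reduction**

| Rule | Star | Delta | Error $d$ |
|---|---|---|---|
| CEF | $(2/3,\ 0)$ | $(13/21,\ 1/7)$ | $1/14$ |
| $\Psi^\omega$ with $\omega=5h$ | $(0.542,\ 0.375)$ | $(0.541,\ 0.377)$ | $0.0010$ |

## VI. Conclusion

This paper determines how far local emission tracing can be made independent of the network model. The main findings are:

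- Exponential sharing is the only additive tracing family that is invariant to virtual buses. It also prices a discharging ES without a carbon inventory.
- No tracing rule is invariant to all Kron reductions.
- Among additive rules, the optimal reduction error is quadratic in the span, and exponential sharing attains this order.

The axioms leave $\omega$ to the regulator. A larger value improves the error bound but smooths out locational differences. The classification is proved for the lossless DC model only. Like CEF prices, the new prices are averages, and we do not claim that they equal marginal emission rates.

## Appendix A. Proof of Theorem 1

*a) A bus with one line.* Fix a reactance $x$ and a flow $f$. For $p_1,p_2>|f|$, let $N(p_1,p_2)$ be the two-bus state with this generation and flow $f$ from bus 1 to bus 2. It is ordinary.

Suppose that a bus in some ordinary state has the single line $(x,f)$, generation $p_1>|f|$, factor $e_1$, price $u$, and neighboring price $v$. We claim that the same triple $(e_1,u,v)$ occurs in $N(p_1,\Lambda)$ for all large $\Lambda$.

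Give the second bus a factor $y\in[v-1,v+1]$. By A1,

$$(\Lambda+f)(\psi_2-y)=p_1e_1-(p_1-f)\psi_1-fy.$$

By A2, the right side is bounded uniformly in $y$ and $\Lambda$. For large $\Lambda$, the intermediate value theorem gives a $y$ with $\psi_2=v$. Then A3 gives $\psi_1=u$, which proves the claim.

*b) Definition of $G$.* By A4, each pair of prices $(u,v)$ in $N(p_1,p_2)$ comes from unique factors $(e_1,e_2)$. Using A1, define

$$r=p_1e_1-(p_1-f)u=(p_2+f)v-p_2e_2.\tag{A.1}$$

By a) and the uniqueness of the factors in $N(p_1,\Lambda)$, the factor $e_1$ does not depend on $p_2$. Hence $r$ does not depend on $p_2$ and, by symmetry, not on $p_1$. A5 then gives $r=G(xf,u,v)/x$ for a function $G$.

A continuous bijection of $\mathbb R^2$ has a continuous inverse, by invariance of domain. Thus $G$ is continuous in $(u,v)$. Exchanging the buses gives the first identity in (2), and equal factors give the second.

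For (3), let $u>v$ and $p_1=p_2=\Lambda$. Then

$$e_1=u+\frac{r-fu}{\Lambda},\qquad e_2=v-\frac{r-fv}{\Lambda}.$$

For large $\Lambda$ we have $e_1>e_2$, so A2 requires $e_1\ge u$ and $e_2\le v$. This is (3).

By a) and (A.1), equation (1) holds in every ordinary state at each bus that has one line and generation greater than $|f|$.

*c) Stars with prescribed leaf prices.* Fix the record and factor of a center with nonnegative demand. Attach to each of its lines a separate leaf with generation $\Lambda$. Given numbers $v_j$ and $\eta>0$, let the leaf factors $y$ range over the cube $|y_j-v_j|\le\eta$.

By A2, the continuity of $G$, and (1) at the leaves, the leaf prices satisfy $\psi_j(y)-y_j=O(1/\Lambda)$ uniformly on the cube. For large $\Lambda$, the continuous map $y\mapsto v+y-\psi(y)$ sends the cube into itself. Brouwer's theorem gives factors for which the leaf prices are exactly $v_j$.

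*d) An arbitrary bus.* Given a bus $i$ in an ordinary state, apply c) to its record, its factor, and its neighbors' prices. By A3, the center of the resulting star has price $\psi_i$. Subtract the leaf equations (1) from A1 for the star and use (2). What remains is (1) at bus $i$. ∎

## Appendix B. Linear Flow Laws

### A. Two Identities

Under (4), consider a line with $\delta=\delta_{ij}>0$ and put $t=r_{ij}/f_{ij}$. Its flow law is equivalent to

$$t-\psi_i=q(\delta)(t-\psi_j),\qquad q(\delta)=\frac{K(\delta)}{K(\delta)+\delta}\in[0,1).\tag{B.1}$$

At an inserted passive bus, both $r$ and $f$ are conserved. A subdivided line therefore acts as a single line whose value of $q$ is the product of those of its segments.

Next, consider any law of the form

$$r_{ij}(\psi)=\tfrac12f_{ij}(\psi_i+\psi_j)+g_{ij}(\psi_i-\psi_j),\qquad g_{ij}=g_{ji}>0.\tag{B.2}$$

Equation (4) corresponds to $x_{ij}g_{ij}=K(\delta_{ij})+\delta_{ij}/2$. Define

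$$a(u,v)=\sum_iD_iu_iv_i+\sum_{\text{lines}}r_{ij}(u)(v_i-v_j).$$

The nodal balances say that $a(\psi,v)=\sum_ip_ie_iv_i$ for all $v$. Since $\sum_{j\sim i}f_{ij}=p_i-D_i$,

$$a(u,u)=\tfrac12\sum_i(D_i+p_i)u_i^2+\sum_{\text{lines}}g_{ij}(u_i-u_j)^2.\tag{B.3}$$

In an ordinary state this is positive for $u\ne0$, so the balances have a unique solution. Taking $v=\psi$ and using $2e_i\psi_i\le e_i^2+\psi_i^2$ gives

$$\sum_{\text{lines}}g_{ij}(\psi_i-\psi_j)^2\le\tfrac12\sum_ip_ie_i^2.\tag{B.4}$$

These conclusions include CEF on generic ordinary states, where $g_{ij}=|f_{ij}|/2$.

### B. Proof of Proposition 1

All values of $K_\omega$ are positive. Suppose the largest price in a solution of (4) exceeds every factor. At a bus attaining it, all terms in (4) are nonnegative and hence zero. That bus has no generation, and its neighbors attain the same price. By connectivity $P=0$, a contradiction. The same argument applies to the smallest price.

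This proves the range property. With all factors zero, it also proves that the system is nonsingular. Existence, additivity, and continuity follow.

Since $K_\omega(-\delta)=K_\omega(\delta)+\delta$, the carbon flows are antisymmetric, and summing (1) gives A1. Solving (4) for $\psi_i$ gives A3, and solving it for $e_i$ gives A4. A change of base multiplies (4) by a constant, which gives A5.

On a line with nonzero flow, $q(\delta)=\exp(-\delta/\omega)$, so insertion invariance follows from (B.1). On a line with zero flow, $r_{ij}=\omega(\psi_i-\psi_j)/x_{ij}$, and it follows because reactances add in series.

Finally, let $x_{ij}\to0$ as in the definition of split invariance. The prices are bounded, so all other terms of (4) at bus $i$ are bounded. Since $K_\omega(\delta_{ij})/x_{ij}\to\infty$, we get $\psi_i-\psi_j\to0$. Adding the balances (1) at $i$ and $j$ cancels the carbon flows between them. Every limit point of the prices thus solves the equations of the merged state, whose solution is unique. ∎

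## Appendix C. Proof of Theorem 2

*a)* For $\delta>0$, let $\ell(\delta)=-\log q(\delta)\in(0,\infty]$. By (B.1), dividing a line with angle difference $\delta$ into segments $\delta_1,\dots,\delta_n$ replaces $K(\delta)$ by

$$\frac{\delta}{\exp\left(\sum_k\ell(\delta_k)\right)-1}.\tag{C.1}$$

Let $H(\delta)$ be the infimum of $\sum_k\ell(\delta_k)$ over all finite subdivisions. Then $H$ is nonnegative and subadditive. Put

$$s=\sup_{\delta>0}H(\delta)/\delta\in[0,\infty].$$

We claim that every $\delta>0$ has subdivisions whose sums tend to $s\delta$.

Suppose $s<\infty$. Dividing any $\delta_0>0$ into pieces of length $h$ and a remainder gives

$$H(\delta_0)\le\delta_0H(h)/h+sh.$$

Let $h\to0$ and then take the supremum over $\delta_0$. This shows that $H(h)/h\to s$. Now divide $\delta$ into $n$ equal pieces, and subdivide each to within $n^{-2}$ of its infimum. The sums tend to $s\delta$.

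Suppose $s=\infty$. Given $M$, choose $\delta_0$ with $H(\delta_0)\ge M\delta_0$, and choose $n$ with $h=\delta_0/n\le\delta/2$. Subadditivity gives $\ell(h)\ge H(h)\ge Mh$. Dividing $\delta$ into pieces of length $h$ and a remainder gives a sum of at least $M\delta/2$. This proves the claim.

Set $\omega=1/s$ and use these subdivisions on all lines of a generic ordinary state. If $s>0$, the coefficients (C.1) converge to those of $\Psi^\omega$. The limiting system is nonsingular, so the prices converge. If $s=0$, all coefficients tend to infinity. By (B.4) all price differences vanish, and A1 identifies the limit as $\Psi^\infty$.

*b)* Under insertion invariance, the prices are constant along these refinements, so they equal $\Psi^\omega$. A4 excludes $\omega=\infty$.

*c)* Sufficiency is Proposition 1. For necessity, apply b). The example in Section V-A excludes $\omega=0$. Two-bus states with distinct prices then give $K(\delta)=K_\omega(\delta)$ for $\delta\ne0$.

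It remains to find $K(0)$. Take two generating buses with different factors, joined by a line with zero flow. Attach a third bus to the second by a line of reactance $1/n$, and send a flow $1/n$ along both lines. For large $n$ these states are generic and ordinary, so the rule equals $\Psi^\omega$ on them.

Both rules are split invariant, so they agree on the original two-bus state. Its two prices differ, and (4) gives $K(0)=\omega$. Hence $K=K_\omega$ everywhere, and the rule is $\Psi^\omega$. ∎

## Appendix D. Proof of Theorem 3

Suppose $\mathrm{Err}(\Delta)=0$ for some $\Delta>0$. Let $J=(-\Delta/2,\Delta/2)$ and $\Omega=J\times(0,1)$. For pairs $z=(\theta,u)$ and $z'=(\theta',u')$, write

$$\Gamma(z,z')=G(\theta-\theta',u,u').$$

By (2), $\Gamma$ is antisymmetric.

*a) The star identity.* Take points $z_j=(\theta_j,u_j)\in\Omega$ and weights $b_j>0$ with sum one. Form a star with line susceptances $b_j$, leaf angles $\theta_j$, and a passive center at angle $m=\sum_jb_j\theta_j$.

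By part c) of Appendix A, large leaf generation and suitable factors in $(0,1)$ produce the leaf prices $u_j$. Let $z_0=(m,u_0)$, where $u_0\in[0,1]$ is the price at the center.

Eliminating the center joins leaves $i$ and $j$ by the susceptance $b_ib_j$. All leaf demands are positive, so our assumption implies that no leaf price changes. Comparing (1) at leaf $i$ in the two states gives

$$\Gamma(z_i,z_0)=\sum_jb_j\Gamma(z_i,z_j).\tag{D.1}$$

*b) Test points.* Fix $z_1,z_2\in\Omega$ with $\theta_1>\theta_2$. Let $b\in(0,1)$ and $m=b\theta_1+(1-b)\theta_2$. We claim that some $z_0=(m,u_0)$ with $u_0\in[0,1]$ satisfies

$$\Gamma(z,z_0)=b\,\Gamma(z,z_1)+(1-b)\Gamma(z,z_2)\quad\text{for all }z\in\Omega.\tag{D.2}$$

Add any finite set of points $z$ as further leaves, each of weight $\eta$. Adjust the first two weights so that the total remains one and the center angle remains $m$. They tend to $b$ and $1-b$ as $\eta\to0$.

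Along a subsequence the center prices converge, and (D.1) yields (D.2) for the chosen points. For each $z$, the values of $u_0$ satisfying (D.2) form a closed subset of $[0,1]$. Compactness proves the claim.

*c) The price $u_0$ lies between $u_1$ and $u_2$.* Apply (D.2) at $z_1$ and $z_2$. Antisymmetry gives

$$b\,\Gamma(z_0,z_1)+(1-b)\Gamma(z_0,z_2)=0.$$

Let $\phi=b(\theta_1-m)=(1-b)(m-\theta_2)>0$. If $u_0>\max\{u_1,u_2\}$, then (3) bounds the left side below by $\phi(u_0-u_1)>0$. If $u_0<\min\{u_1,u_2\}$, then (2) and (3) bound it above by $\phi(u_0-u_1)<0$. Both are impossible.

*d) $G$ is affine in the angle.* Take $u_1=u_2=v$. By c), $u_0=v$. Equation (D.2) with $z=(0,u)$ then shows that

$$G(\delta,u,v)=A(u,v)+\delta M(u,v),\qquad\delta\in J,\quad u,v\in(0,1),$$

for some functions $A$ and $M$. By (2), $M$ is symmetric and $M(u,u)=u$.

*e) Contradiction.* Fix $u_1\ne u_2$ in $(0,1)$. For $0<h<\Delta/4$, take $z_1=(h,u_1)$, $z_2=(-h,u_2)$, and $b=1/2$. Apply (D.2) to $z=(\theta,u)$ with $|\theta|<\Delta/4$. Both sides are affine in $\theta$. Comparing slopes and intercepts gives, for every $u\in(0,1)$,

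$$2M(u,u_0)=M(u,u_1)+M(u,u_2),\tag{D.3}$$

$$2A(u,u_0)=A(u,u_1)+A(u,u_2)-h\,[M(u,u_1)-M(u,u_2)].\tag{D.4}$$

Use (D.3) first at $u=u_0$ and then at $u=u_1$ and $u=u_2$. By symmetry,

$$u_0=M(u_0,u_0)=\tfrac14\sum_{j,k=1}^2M(u_j,u_k).$$

So $u_0$ does not depend on $h$. Then (D.4) forces $M(u,u_1)=M(u,u_2)$ for every $u$. Consequently

$$u_1=M(u_1,u_1)=M(u_1,u_2)=M(u_2,u_2)=u_2,$$

a contradiction. ∎

## Appendix E. Proof of Theorem 4

### A. Upper Bound

We compare exponential sharing with a law that is exactly invariant to the given reduction. Laws of the form (B.2) preserve constants, so we may shift the factors into $[-1/2,1/2]$.

*a) A comparison estimate.* In one ordinary state, let $\psi$ and $\chi$ be the prices for coefficients $g$ and $\tilde g$. Suppose $|g-\tilde g|\le\rho\sqrt{g\tilde g}$ on every line. Put $\xi=\psi-\chi$. Subtracting the balance equations gives

$$
\begin{aligned}
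a(\xi,\xi)&=\sum_{\text{lines}}(\tilde g_{ij}-g_{ij})(\chi_i-\chi_j)(\xi_i-\xi_j)\\
&\le\sum_{\text{lines}}g_{ij}(\xi_i-\xi_j)^2+\frac{\rho^2}{4}\sum_{\text{lines}}\tilde g_{ij}(\chi_i-\chi_j)^2.
\end{aligned}
$$

By (B.4), the last sum is at most $P/8$. By (B.3), $\sum_iD_i\xi_i^2\le\rho^2P/16$. Since $\sum_iD_i=P$, the Cauchy-Schwarz inequality gives

$$d(\psi,\chi)\le\rho/4.\tag{E.1}$$

*b) An invariant law.* In each cluster, let $s_i$ be the angle of bus $i$ measured from the midpoint of that cluster's angle range. Then $|s_i|\le\Delta/2$. On the lines of the cluster, both before and after reduction, define

$$x_{ij}\tilde g_{ij}=\omega-\frac{s_is_j}{4\omega}.\tag{E.2}$$

On all other lines, keep the coefficients of exponential sharing. Let $\chi$ be the resulting prices before reduction.

We use a ground-state substitution. Within one cluster put $\alpha_i=2\omega-s_i>0$ and $w_i=(2\omega+s_i)\chi_i$. Expanding (B.2) gives

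$$\tilde r_{ij}=\frac{\alpha_jw_i-\alpha_iw_j}{4\omega x_{ij}}.$$

If $L$ is the Laplacian of the cluster, the carbon leaving bus $i$ on the cluster's lines is

$$\frac{\alpha_i(Lw)_i-w_i(L\alpha)_i}{4\omega}.\tag{E.3}$$

At an eliminated bus, power balance gives $(L\alpha)_i=0$, and carbon balance then gives $(Lw)_i=0$. The Schur complement therefore reproduces both $L\alpha$ and $Lw$ at the retained buses, and (E.3) is unchanged there. Hence the restriction of $\chi$ solves the reduced system.

*c) Distance between the laws.* For exponential sharing, $x_{ij}g_{ij}=\omega\,y\coth y$ with $y=(s_i-s_j)/(2\omega)$. The inequalities $1\le y\coth y\le1+y^2/3$ give

$$\frac{s_is_j}{4\omega}\le x_{ij}(g_{ij}-\tilde g_{ij})\le\frac{s_i^2+s_is_j+s_j^2}{12\omega}.$$

Let $\gamma=\Delta^2/(16\omega^2)\le1/4$. On cluster lines,

$$x|g-\tilde g|\le\omega\gamma,\qquad xg\ge\omega,\qquad x\tilde g\ge3\omega/4.$$

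We may thus take $\rho=2\gamma/\sqrt3$. Applying (E.1) before and after reduction yields

$$\mathrm{Err}(\Delta)\le\frac\rho2=\frac{\Delta^2}{16\sqrt3\,\omega^2}\le\frac{\Delta^2}{27\omega^2}.$$

This proves (a).

### B. Lower Bounds

Part (c) is the CEF computation in Section V-B with $h=\Delta/5$.

For (b), take $\omega$ from Theorem 2(a). Consider a generic ordinary state with factors in $[0,1]$ and all $|\delta_{ij}|\le\Delta$. Each of its refinements reduces back to it with span at most $\Delta$. Passing to the limit gives

$$d(\psi,\Psi^\omega)\le\mathrm{Err}(\Delta).\tag{E.4}$$

If $\omega=\infty$, take two buses with a fixed line of angle difference $\Delta$, factors $(0,1)$, and equal generation tending to infinity. By (4) the prices tend to $(0,1)$, while the average is $1/2$. Thus $\mathrm{Err}(\Delta)\ge1/2$.

If $\omega<\infty$, apply (E.4) to a generic star and its generic reduction, of span $\Delta$. The triangle inequality gives

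$$d(\Psi^\omega_{\rm star},\Psi^\omega_{\rm delta})\le3\,\mathrm{Err}(\Delta).\tag{E.5}$$

For $\omega=0$, Section V-B now gives $\mathrm{Err}(\Delta)\ge1/42$.

For $0<\omega<\infty$, use a star with a passive center at angle zero, unit reactances, unit generation at each leaf, and leaf angles $(-3h,h,2h)$, where $h=\Delta/5$. The leaf demands tend to one as $h\to0$.

Eliminate the center price from (4), and write the star and delta systems as $B\psi=e$ and $B'\psi'=e$. The coefficients of $\psi_i-\psi_j$ in row $i$ are, respectively,

$$\frac{K_\omega(\theta_i)K_\omega(-\theta_j)}{\sum_{k=1}^3K_\omega(-\theta_k)}\qquad\text{and}\qquad\frac{K_\omega(\theta_i-\theta_j)}{3}.$$

Since $K_\omega(\delta)=\omega-\delta/2+\delta^2/(12\omega)+O(\delta^4)$, their difference is

$$-\frac{\theta_i\theta_j+\frac13\sum_k\theta_k^2}{36\omega}+O(h^3).$$

For $(i,j)=(2,3)$, this equals $-5h^2/(27\omega)+O(h^3)$.

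The matrices $B$ and $B'$ are nonsingular and remain bounded, and

$$B-B'=B\left((B')^{-1}-B^{-1}\right)B'.$$

Hence their inverses differ in some entry by at least a positive constant times $h^2$. Choose $e$ to be the corresponding coordinate vector. Then (E.5) proves (b). ∎

*Remark:* Apply (E.2) to every line of a state, measuring angles from the midpoint of the whole angle range and taking $\omega$ to be one plus that range. A passive bus has an angle equal to a weighted average of its neighbors' angles, so reduction preserves the extreme angles. By (E.3), this rule is exactly invariant to every reduction. Its mixing coefficients $(2\omega-s_i)(2\omega+s_j)/(4\omega x_{ij})$ are positive, so A1, A2, A4, and A5 follow as in Appendix B. By Theorem 3, it cannot be local.
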